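# OPTIMAL CONTINUATION FOR ALTERNATING MINIMIZATION: MINIMAX DEBLURRING IN LOG-LOG MANY FFTs FOR BLURS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations of the half-quadratic method FTVd of Wang, Yang, Yin and Zhang are needed to restore an image as accurately as the noise permits. The images are bounded and have bounded total variation, the noise is Gaussian and white of level at most $\delta$, and the periodic blur has a smooth, nonvanishing transfer function decaying like $|m|^{-a}$, $a>0$. A doubly exponential continuation in both parameters of the method attains the minimax mean square error $(\delta\sqrt{\log(1/\delta)})^{1/(1+a)}$, up to a constant, within $\lceil\log\log(1/\delta)/\log(1+a/2)\rceil$ iterations. On $n\times n$ grids with $\delta^{-1/(1+a)}\le n\le\delta^{-2}$, this count is optimal, including its leading constant, among all schedules that are fixed in advance and must work at every noise level up to $\delta$. In the same setting we find the exact error exponent for each fixed number of iterations, and show that hard or $\ell_q$ thresholding does not improve it. We also find the exponent at which continuation in the penalty parameter alone saturates.

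**Key words.** Half-quadratic splitting, continuation, image deblurring, total variation, minimax rate

**AMS subject classifications.** 68U10, 65J22, 65K10, 62G05, 62C20

**1. Introduction.** This paper concerns the number of Fast Fourier Transforms (FFTs) that half-quadratic splitting needs to deblur an image. An unknown $n\times n$ image $u^\dagger$ is observed through

$$f=Ku^\dagger+\eta\,\xi,\qquad 0\le\eta\le\delta, \tag{1.1}$$

where $K$ is a periodic convolution, $\xi$ is Gaussian white noise, and $\delta$ is a known bound on the noise level $\eta$. The FTVd method of Wang, Yang, Yin and Zhang [18] alternately minimizes

$$\|w\|_1+\frac\beta2\|w-Du\|^2+\frac\mu2\|Ku-f\|^2 \tag{1.2}$$

over $w$ and $u$, where $D$ is the discrete gradient. One iteration costs a pointwise shrinkage and three FFTs. The penalty $\beta$ is raised during the run, which is called continuation, so that (1.2) approaches the total variation (TV) model.

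Three questions are raised in [18] and treated there by experiment. How large must $\beta$ become? What is the most efficient continuation? How does the number of iterations depend on the image size? The experiments are striking: about a dozen iterations gave good images, although the linear rate proved for fixed $\beta$ degenerates as $\beta$ grows.

We study these questions for the quantity by which a restoration is judged, its distance to $u^\dagger$. For blurs of finite order (Assumption 1) and bounded images of bounded TV, we obtain matching upper and lower bounds. The lower bounds apply to schedules that are chosen before the data are seen and that must cope with every $\eta\le\delta$.

**1.1. Notation.** Images are real functions on the periodic grid $\Omega=(n^{-1}\mathbb Z/\mathbb Z)^2$. Norms and inner products use the uniform probability measure on $\Omega$. We write $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm. The operator $D$ is $n$ times the pair of forward differences, $L=D^TD$, and $\mathrm{TV}(u)=\|Du\|_1$. With this scaling, the parameters of [18] are $n\beta$ and $\mu/n$. Our image class is

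$$\mathcal B=\{u:\ \|u\|_\infty\le1,\ \mathrm{TV}(u)\le1\}.$$

The entries of $\xi$ are independent $N(0,n^2)$, so that $\langle\xi,u\rangle\sim N(0,\|u\|^2)$. Pixel noise of standard deviation $\sigma$ thus has level $\sigma/n$.

Frequencies are the points $m\in\mathbb Z^2\cap(-n/2,n/2]^2$, and a hat denotes the symbol of a convolution operator. In particular, $\hat L(m)=4n^2\sum_i\sin^2(\pi m_i/n)$ lies between $16|m|^2$ and $4\pi^2|m|^2$.

The positive constants $C,c,C_1,c_1,\dots$ depend only on the numbers $a$ and $A$ in Assumption 1. Throughout, $\delta$ is smaller than such a constant. We put

$$\theta=1+\frac a2,\qquad \gamma_k=\frac{2(1+a)^2\theta^{k-1}-(2+a)}{a},\qquad \alpha_k=\frac{1-1/\gamma_k}{1+a}. \tag{1.3}$$

Note that $3\theta^{k-1}\le\gamma_k\le C\theta^k$.

**1.2. Existing results.** One line of work bounds the optimization error. Convergence for fixed $\beta$ is proved in [18], and an accelerated variant is given in [10]. Jacobs, Léger, Li and Osher [7] reach objective accuracy $\varepsilon$ in TV denoising with $O(\varepsilon^{-3/2})$ FFT-based iterations, independently of the grid.

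A second line bounds the statistical error. For denoising, TV minimization is nearly minimax and linear smoothers are not [6, 14]. For inverse problems the classical tool is thresholding of a wavelet–vaguelette expansion [2, 8]. The closest result for our class is due to del Álamo and Munk [1]. In a continuous model they solve a multiscale constrained TV problem. In two dimensions their bounds correspond to a squared error of at most $C\delta^{1/(1+a)}\log^2(1/\delta)$, against a lower bound of $c\,\delta^{1/(1+a)}$.

We know of no earlier minimax bound for a truncated FTVd run, and of no lower bound on the number of iterations that such a run requires.

**1.3. Contributions.** Under Assumption 1 we prove three results.

1. An explicit schedule of at most $\lceil\log_\theta\log(1/\delta)\rceil$ iterations has mean square error at most $C(\delta\sqrt{\log(1/\delta)})^{1/(1+a)}$ on $\mathcal B$, for every $n$ (Theorem 4.1). If $n\ge\delta^{-1/(1+a)}$, no estimator improves on this by more than a constant factor (Proposition 5.1).

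2. Let $\delta^{-1/(1+a)}\le n\le\delta^{-2}$. Among schedules of length $k$ fixed in advance, the best worst-case error over $\mathcal B$ and $\eta\le\delta$ is $\delta^{\alpha_k}$, up to a factor $(\log(1/\delta))^{O(k)}$ (Theorems 4.2 and 5.5). The schedules need not be monotone, and they may use nonconvex thresholding. Consequently the iteration count in item 1 is optimal among such schedules, up to an additive $O(\log\log\log(1/\delta))$ (Corollary 5.6).

3. In the same setting, if $\mu$ is held fixed as in [18], the exponents attainable with a bounded number of iterations have an explicit supremum that is smaller than $1/(1+a)$ (Theorem 6.1).

For example, when $a=1$ the optimal exponents for $k=1,2,3,4$ are $2/5$, $4/9$, $7/15$ and $23/48$. They tend to $1/2$, while fixed $\mu$ saturates at $10/21$. If the grid is refined with the physical blur and the bound on the pixel noise held fixed, the optimal iteration count is $(1+o(1))\log\log n/\log(1+a/2)$.

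**1.4. Organization.** Section 2 sets up the iteration and estimates its linear filters. Section 3 proves a general error bound, which Section 4 turns into continuation schemes. Section 5 contains the lower bounds, Section 6 treats fixed $\mu$, and Section 7 discusses the scope of the results.

**2. Basic algorithm, filter estimates and related works.**

**2.1. The iteration.** A *rule with threshold* $t>0$ is a Borel map $s:\mathbb R^2\to\mathbb R^2$ such that

$$s(z)=0\ \text{ if }|z|\le t,\qquad |s(z)|\le|z|,\qquad |s(z)-z|\le2t. \tag{2.1}$$

Minimizing (1.2) in $w$ gives the isotropic shrinkage $s(z)=(1-t/|z|)_+z$ with $t=1/\beta$. Componentwise shrinkage, hard thresholding, and the proximal maps of multiples of $|z|^q$ with $0<q<1$ are also rules.

A *schedule* $\mathcal S$ of length $k$ consists of rules $s_j$ with thresholds $t_j$ and of weights $\tau_j>0$, for $1\le j\le k$. It may depend on $n$, $K$ and $\delta$, but not on $f$.

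ALGORITHM 1. *Given $f$, $K$ and a schedule, set $u^0=0$. For $j=1,\dots,k$, compute*

1) $w^j=s_j(Du^{j-1})$, *pixel by pixel;*

2) $u^j=(L+\tau_jK^TK)^{-1}(D^Tw^j+\tau_jK^Tf)$, *by FFTs.*

With isotropic shrinkage, step $j$ is one FTVd iteration with $\beta_j=1/t_j$ and $\mu_j=\tau_j/t_j$. Several inner iterations at one value of $\beta$ correspond to repeated entries of the schedule. We start from zero, whereas [18] starts from $f$. Hence $w^1=0$, and $u^1$ is a Tikhonov estimate.

For an interval $I$ of noise levels, the *risk* of a schedule is

$$\mathcal R(\mathcal S,I)=\sup_{\eta\in I}\ \sup_{u^\dagger\in\mathcal B}\ \mathbb E\|u^k-u^\dagger\|^2 .$$

The following assumption is in force throughout.

ASSUMPTION 1. *There are $a>0$ and $A\ge1$ such that the symbol of $K^TK$ extends to an $n$-periodic $C^2$ function $\kappa$ on $\mathbb R^2$ which satisfies, for $y\in[-n/2,n/2]^2$,*

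$$\kappa(y)\ge A^{-1}(1+|y|)^{-2a},\qquad |\nabla^i\kappa(y)|\le A(1+|y|)^{-2a-i}\quad(i=0,1,2).$$

An example is the Matérn blur $K=(I+\rho^2L)^{-a/2}$ of fixed width $\rho$, for which $A$ does not depend on $n$.

**2.2. Filter estimates.** We associate with a weight $\tau$ the *scale* $\ell=\tau^{-1/(2+2a)}$ and the operators

$$G=(L+\tau K^TK)^{-1},\qquad H=GL,\qquad R=I-H,\qquad T=DGD^T.$$

A subscript $j$ refers to $\tau_j$. With $\zeta=K^{-1}\xi$, step 2 reads

$$u^j=G_jD^Tw^j+R_j(u^\dagger+\eta\zeta). \tag{2.2}$$

The symbols of $H$ and $R$ lie in $[0,1]$, and for $m\ne0$,

$$\hat H(m)\le C(\ell|m|)^{2+2a},\qquad \hat R(m)\le C(\ell|m|)^{-2-2a},\qquad |\widehat{GD^T}(m)|\le C\,\frac{\hat H(m)}{|m|}. \tag{2.3}$$

In particular, $\|GD^T\|_{2\to2}\le C\ell$. Thus step 2 takes the scales coarser than $\ell_j$ from the data, and the finer ones from $w^j$.

PROPOSITION 2.1. *Let $\ell>0$ and $1<p<\infty$.*

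(a) *The operators $T$, $R$ and $\ell DR$ have $L^p$ norm at most $C\max\{p,1/(p-1)\}$.*

(b) *At each pixel $x$, $\mathbb E|DR\zeta(x)|^2\le C\max\{\ell,1/n\}^{-4-2a}$. If $\ell\le1$, then $\mathbb E\|R\zeta\|^2\le C\ell^{-2-2a}$.*

*Proof.* (a) We use the periodic form of Mikhlin's theorem: if $\Psi$ is an $n$-periodic $C^2$ function with $|\nabla^i\Psi(y)|\le C|y|^{-i}$ on $[-n/2,n/2]^2$ for $i=0,1,2$, then the operator with symbol $\Psi$ obeys the bound in (a).

To obtain this form, rescale the period to one and split off a smooth piece of $\Psi$ supported near the origin. That piece obeys the bound on $L^p(\mathbb R^2)$ by [5, Theorem 6.2.7]. A multiplier supported in the unit square periodizes to a multiplier of comparable norm on $\ell^p(\mathbb Z^2)$ [11, Proposition 2.1]. The remaining piece has bounded $C^2$ norm, so its kernel has bounded $\ell^1$ norm. Finally, the kernel of $\Psi$ is summable. Applying it to periodic functions truncated to growing squares transfers the bound to $\Omega$.

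The three symbols in question have the denominator $E=\hat L+\tau\kappa$, which satisfies $|\nabla^iE|\le C|y|^{-i}E$. The $i$-th derivatives of their numerators are bounded by $C|y|^{-i}$ times $|y|^2$, $\tau\kappa$ and $\ell|y|\tau\kappa$, respectively. Each of these quantities is at most $CE$. For the last one this is clear if $\ell|y|\le1$, and otherwise $\ell|y|\tau\kappa\le A|y|^2(\ell|y|)^{-1-2a}$. The quotient rule now gives the hypothesis on $\Psi$.

(b) The two expectations equal $\sum_m\hat L\hat R^2/\kappa$ and $\sum_m\hat R^2/\kappa$. Use $\hat R\le1$ for $|m|\le1/\ell$ and (2.3) otherwise. The tails converge because $a>0$. The first sum is also at most $Cn^{4+2a}$. $\square$

LEMMA 2.2. *Let $\|u\|_\infty\le1$, $\mathrm{TV}(u)\le V$, $0<\ell\le1$ and $1<p\le2$. Then*

$$\|Hu\|^2\le CV\ell,\qquad \|DRu\|_p\le\frac{C}{p-1}\,(V\ell^{1-p})^{1/p}.$$

*Proof.* Let $\bar u$ be the moving average of $u$ over squares of $\lceil n\ell\rceil\times\lceil n\ell\rceil$ pixels. Then

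$$\|u-\bar u\|_1\le2\ell V,\qquad \|u-\bar u\|_\infty\le2,\qquad \|D\bar u\|_1\le V,\qquad \|D\bar u\|_\infty\le C/\ell.$$

Hence $\|u-\bar u\|_p^p\le CV\ell$ and $\|D\bar u\|_p^p\le CV\ell^{1-p}$ for $1\le p\le2$. Now apply (2.3) and Proposition 2.1(a) to the identities $Hu=H(u-\bar u)+GD^TD\bar u$ and $DRu=DR(u-\bar u)+RD\bar u$. $\square$

**2.3. Related works.** The splitting (1.2) is of the additive half-quadratic type of Geman and Yang [4]. Short runs with growing $\beta$ and nonconvex rules are used by Krishnan and Fergus [9] and by Xu, Lu, Xu and Jia [19]. Schmidt and Roth [15] learn separate parameters for each of a few stages. They also learn the filters, which places their method outside Algorithm 1.

Wang [17] observed experimentally that intermediate FTVd iterates can be better than the final one. Early stopping as a form of regularization is studied for other convex iterations in [12].

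Two ingredients of our upper bound are classical. Placing a threshold just above the largest noise value is the idea of Donoho and Johnstone [3]. Following a regularized Fourier inversion by shrinkage is the idea of ForWaRD [13]. The difficulty specific to Algorithm 1 is that all scales share one gradient field, so each thresholding acts on the output of all earlier ones.

**3. Error analysis.** We consider schedules that move from fine to coarse scales, with each threshold just large enough to remove the noise admitted by the preceding step. We first need a pointwise estimate.

PROPOSITION 3.1. *Let $s$ be a rule with threshold $t$, let $z,y\in\mathbb R^2$, and put $\rho=|y|\,\mathbf 1\{|y|>t/2\}$. Then*

$$|s(z+y)|\le2|z|+\rho,\qquad |z-s(z+y)|\le3\min\{|z|,t\}+\rho.$$

*Proof.* If $|y|>t/2$, then $|s(z+y)|\le|z|+\rho$. If $|y|\le t/2$, then either $|z|\le t/2$ and $s(z+y)=0$, or $|y|<|z|$ and $|s(z+y)|\le2|z|$. This proves the first bound, which implies $|z-s(z+y)|\le3|z|+\rho$. Moreover, $|z-s(z+y)|\le|y|+2t\le3t+\rho$. $\square$

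For a constant $\Gamma\ge1$, define

$$\bar\delta=\Gamma\delta\sqrt{\log(1/\delta)},\qquad \ell_*=\bar\delta^{1/(1+a)},\qquad X_*=\log(1/\ell_*).$$

Given numbers $0\le b_1\le\dots\le b_k\le X_*$, set

$$\ell_j=\ell_*e^{b_j},\qquad \tau_j=\ell_j^{-2-2a},\qquad t_{j+1}=\bar\delta\,\ell_j^{-2-a}=\ell_*^{-1}e^{-(2+a)b_j}. \tag{3.1}$$

The value of $t_1$ has no effect, since $u^0=0$.

THEOREM 3.2. *There is a constant $\Gamma$ such that the following holds for the parameters (3.1) and any rules with these thresholds. If $\eta\le\delta$, $\|u^\dagger\|_\infty\le1$ and $V=\mathrm{TV}(u^\dagger)+\delta^2$, then*

$$\big(\mathbb E\|u^k-u^\dagger\|^2\big)^{1/2}\le C\sqrt{V\ell_*}\,\Big(e^{b_1/2}+\sum_{j=1}^{k-1}\big(C(1+b_j)\big)^je^{b_{j+1}-\theta b_j}\Big)+C\delta\,\ell_k^{-1-a}. \tag{3.2}$$

*Proof.* Separate the noise admitted at step $j$ by writing

$$\nu^j=\eta R_j\zeta,\qquad v^j=u^j-\nu^j,\qquad z^j=Dv^j,\qquad q^j=z^j-w^{j+1}.$$

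By (2.2), $v^1-u^\dagger=-H_1u^\dagger$ and

$$v^{j+1}-u^\dagger=H_{j+1}(v^j-u^\dagger)-G_{j+1}D^Tq^j.$$

Each $H_j$ has norm at most one on $L^2$. Hence Lemma 2.2 and (2.3) give

$$\|u^k-u^\dagger\|\le C\sqrt{V\ell_1}+C\sum_{j<k}\ell_{j+1}\|q^j\|+\|\nu^k\|. \tag{3.3}$$

Proposition 2.1(b) bounds the last term. It remains to estimate $q^j$.

Let $\rho^j=|D\nu^j|\,\mathbf 1\{|D\nu^j|>t_{j+1}/2\}$. At each pixel, $D\nu^j$ is a centered Gaussian vector with second moment at most $Ct_{j+1}^2/(\Gamma^2\log(1/\delta))$. Also $\delta\le t_{j+1}\le1/\delta$. The Gaussian tail bound therefore gives, for a large constant $\Gamma$,

$$\mathbb E\|\rho^j\|^2\le C\delta^{c\Gamma^2-2}\le\delta^4. \tag{3.4}$$

Fix $p\in(1,2]$, and put $N_j=(\mathbb E\|z^j\|_p^p)^{1/p}$ and $F=(V\ell_*^{1-p})^{1/p}$. By (3.4), $(\mathbb E\|\rho^j\|_p^p)^{1/p}\le\delta^2\le F$. We have

$$z^j=T_jw^j+DR_ju^\dagger,\qquad w^{j+1}=s_{j+1}(z^j+D\nu^j).$$

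Propositions 2.1(a) and 3.1 and Lemma 2.2 yield $N_1\le CF/(p-1)$ and $N_{j+1}\le C(N_j+F)/(p-1)$. Thus, for every $j$ and every $p\in(1,2]$,

$$N_j\le\big(C/(p-1)\big)^jF.$$

Since $\min\{|z|,t\}^2\le t^{2-p}|z|^p$, Proposition 3.1 now gives

$$\mathbb E\|q^j\|^2\le18\,t_{j+1}^{2-p}N_j^p+2\delta^4\le\big(C/(p-1)\big)^{2j}\,Vt_{j+1}\,(t_{j+1}\ell_*)^{1-p}.$$

Here we used $\delta^4\le Vt_{j+1}$ and $t_{j+1}\ell_*\le1$. For the given $j$, choose $p=1+1/(1+b_j)$. Then $(t_{j+1}\ell_*)^{1-p}\le e^{2+a}$. Finally, $\ell_{j+1}^2t_{j+1}=\ell_*e^{2(b_{j+1}-\theta b_j)}$. Inserting these bounds into (3.3) and using Minkowski's inequality proves (3.2). $\square$

**4. A continuation scheme.** By (3.2), the logarithmic scale $b_j$ may be multiplied by almost $\theta$ at each step. The factors $(C(1+b_j))^j$ then grow like $e^{Cj^2}$, and a lower-order correction to $b_j$ absorbs them.

ALGORITHM 2. *Given $f$, $K$ and $\delta$:*

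1) *Set $b_j=\min\{X_*,\ \theta^j+\theta^{j/2}\}$, and let $k$ be the first index with $b_k=X_*$.*

2) *Run Algorithm 1 with the parameters (3.1).*

In the variables of (1.2), this is one iteration at each of the pairs

$$\beta_{j+1}=\ell_*e^{(2+a)b_j},\qquad \mu_{j+1}=\ell_*^{-1-2a}e^{(2+a)b_j-(2+2a)b_{j+1}}, \tag{4.1}$$

after the initial Tikhonov step. The penalty grows doubly exponentially in $j$ and never exceeds $1/\bar\delta$. The schedule does not use the value of $\mathrm{TV}(u^\dagger)$.

THEOREM 4.1 (minimax accuracy). *Algorithm 2 performs $k\le\lceil\log_\theta\log(1/\delta)\rceil$ iterations. For every $n$, every choice of rules, every $\eta\le\delta$ and every $u^\dagger$ with $\|u^\dagger\|_\infty\le1$,*

$$\mathbb E\|u^k-u^\dagger\|^2\le C\,\mathrm{TV}(u^\dagger)\big(\delta\sqrt{\log(1/\delta)}\big)^{1/(1+a)}+C\delta^2 .$$

*Proof.* The bound on $k$ follows from $X_*\le\log(1/\delta)$. In (3.2) we have $b_1\le C$ and $\ell_k=1$. For $j<k$,

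$$b_{j+1}-\theta b_j\le-(\theta-\sqrt\theta)\,\theta^{j/2},\qquad \big(C(1+b_j)\big)^j\le e^{Cj^2}.$$

Hence the sum in (3.2) is bounded by a convergent series that does not depend on $\delta$ or $n$. $\square$

When the number of iterations is prescribed, we balance the terms of (3.2) instead.

THEOREM 4.2 (prescribed length). *For every $k\ge1$ there is a schedule $\mathcal S$ of length $k$, using isotropic shrinkage, with*

$$\mathcal R(\mathcal S,[0,\delta])\le(\log(1/\delta))^{Ck}\,\delta^{\alpha_k}.$$

*Proof.* For $b\ge0$, define $\bar b_j=\frac ba\big((1+a)\theta^{j-1}-1\big)$. Then

$$\bar b_1=b,\qquad \bar b_{j+1}=\theta\bar b_j+b/2,\qquad b+(2+2a)\bar b_k=\gamma_kb. \tag{4.2}$$

Take $b=X_*/\gamma_k$ and $b_j=\bar b_j\le X_*$. Every exponential in the bracket of (3.2) equals $e^{b/2}$, and $\delta^2\ell_k^{-2-2a}\le e^{-(2+2a)b_k}=\ell_*e^b$. The risk is therefore at most $(CX_*)^{2k}\ell_*^{1-1/\gamma_k}$, which gives the claim. $\square$

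**5. Lower bounds.** In this section we assume that the grid resolves the finest relevant scale:

$$n\ge1/\ell_0,\qquad\text{where }\ \ell_0=\delta^{1/(1+a)}. \tag{5.1}$$

In particular, $n$ is large.

**5.1. Arbitrary estimators.** The accuracy in Theorem 4.1 cannot be improved. The proof is the standard sparse packing argument with Fano's inequality; see [16, Chapter 2].

PROPOSITION 5.1. *Under (5.1), at noise level $\eta=\delta$, every estimator $\hat u$ satisfies*

$$\sup_{u^\dagger\in\mathcal B}\mathbb E\|\hat u-u^\dagger\|^2\ge c\big(\delta\sqrt{\log(1/\delta)}\big)^{1/(1+a)}.$$

*Proof.* Let $M=\lceil C_0(\delta\sqrt{\log(1/\delta)})^{-1/(1+a)}\rceil$. By (5.1), $n/M\to\infty$ as $\delta\to0$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ and an integer $r\ge a/2$. For $v\in\{0,\dots,M-1\}^2$, put

$$\varphi_v(x)=\varphi(Mx-v),\qquad \psi_v=(M^{-2}L)^r\varphi_v.$$

For large $n/M$, the function $\psi_v$ is supported in the cell of $v$ and is uniformly close to $((-\Delta)^r\varphi)(Mx-v)$. Thus $\|\psi_v\|_\infty\le C$ and $\|\psi_v\|^2\asymp M^{-2}$. Bounding differences by derivatives also gives $\mathrm{TV}(\psi_v)\le C/M$.

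For each map $\pi$ of $\{0,\dots,M-1\}$ into itself, let $u_\pi=c\sum_i\psi_{(i,\pi(i))}$. For small $c$, this image lies in $\mathcal B$. Since $4r\ge2a$,

$$\kappa\,(M^{-2}\hat L)^{2r}\le CM^{-2a}\big(1+(M^{-2}\hat L)^{2r}\big),$$

and so $\|Ku_\pi\|^2\le CM^{-2a-1}$.

At most $2^MM^{M/2}$ maps differ from a given one in at most $M/2$ places. A greedy choice therefore gives $N\ge M^{M/4}$ maps that pairwise differ in more than $M/2$ places. The corresponding images are at squared distance at least $c/M$ from each other. The Kullback–Leibler divergences between their data distributions are at most $CM^{-2a-1}\delta^{-2}$, which is at most $\frac14\log N$ if $C_0$ is large. By Fano's inequality, every test errs with probability at least $1/2$ on one of these images. Hence the risk is at least $c/M$. $\square$

**5.2. Arbitrary schedules.** The argument rests on two facts. Noise admitted at a fine scale can only be removed by a large threshold at a later step. That threshold also erases every texture of small slope, and the texture can only be restored by another step at a fine enough scale.

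Fix a schedule $\mathcal S$ of length $k$, and put

$$\Lambda=C_1\log n,\qquad Q=\Lambda^{2k},\qquad B=Q^{1+2/a},\qquad \Theta=Q^3B^{2+a}.$$

We choose $C_1$ so that $\Lambda\ge4$ and $\|T\|_{\infty\to\infty}\le\Lambda$ for every $\tau$. This is possible by Proposition 2.1(a) with $p=2+\log n$, because $\|z\|_\infty\le n^{2/p}\|z\|_p$. Note that $\Theta\le(\log n)^{Ck}$. Let

$$I=[\delta\Theta^{-k},\delta],\qquad \epsilon=\mathcal R(\mathcal S,I).$$

Proposition 5.1 gives $\epsilon\ge\ell_0$. In Lemmas 5.2–5.4 we assume that

$$k\le n,\qquad \epsilon\le\ell_0^{2/3}. \tag{5.2}$$

The other cases will be immediate.

Let $\bar\ell_j=\max\{\ell_j,1/n\}$, and let $\Pi_M$ be the orthogonal projection onto the frequencies $M<|m|<3M$. Let $\mathcal G$ be the event that

$$\|DR_j\zeta\|_\infty\le\Lambda\bar\ell_j^{-2-a}\ \ (1\le j\le k),\qquad \|\Pi_M\zeta\|\ge cM^{1+a}\ \ (M\in\mathbb N,\ 40\le M\le n/8).$$

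By Proposition 2.1(b), the first condition fails with probability at most $Cn^3e^{-c\Lambda^2}\le1/4$. For the second, $\|\Pi_M\zeta\|^2\ge cM^{2a}\|\Pi_M\xi\|^2$, and $\|\Pi_M\xi\|^2$ is a chi-square variable with at least $M^2$ degrees of freedom. By Chebyshev's inequality, the second condition fails with probability at most $\sum_{M\ge40}8/M^2\le1/4$. Hence $\mathbb P(\mathcal G)\ge1/2$, and so

$$\text{for all }u^\dagger\in\mathcal B\text{ and }\eta\in I,\text{ some outcome in }\mathcal G\text{ has }\|u^k-u^\dagger\|^2\le2\epsilon. \tag{5.3}$$

For an index $i$, let $\lambda(i)=\min_{j\ge i}\bar\ell_j$ be the finest scale used from step $i$ on. By (2.2),

$$Du^j=T_jw^j+DR_ju^\dagger+\eta DR_j\zeta.$$

Here $|w^j|\le|Du^{j-1}|$ pointwise, and $DR_j=(I-T_j)D$. Summing a geometric series with ratio $\Lambda$, we find that if $w^i=0$ at an outcome in $\mathcal G$, then for all $j\ge i$,

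$$\|Du^j\|_\infty\le Q\Big(\min\Big\{\|Du^\dagger\|_\infty,\ \max_{h\ge i}\|DR_hu^\dagger\|_\infty\Big\}+\eta\,\lambda(i)^{-2-a}\Big). \tag{5.4}$$

Call an index $i$ *$(W,\eta)$-blank* if $w^i=0$ on $\mathcal G$ whenever $\|Du^\dagger\|_\infty\le W$ and the noise level is at most $\eta$. The index $1$ is $(\infty,\delta)$-blank.

LEMMA 5.2 (noise forces a large threshold). *Let $i$ be $(W,\eta)$-blank with $\eta\in I$. Let $\lambda=\lambda(i)$, and let $j\ge i$ satisfy $\bar\ell_j=\lambda$. Suppose that*

$$\eta\lambda^{-1-a}\ge\Theta\sqrt\epsilon. \tag{5.5}$$

*Then $j<k$. Moreover, any index $i'$ that maximizes $t_h$ over $h>j$ satisfies*

$$\frac{t_{i'}}{2Q}\ge\frac\eta\Theta\,\lambda^{-2-a},$$

*and it is $(\min\{W,t_{i'}/(2Q)\},\ \eta/\Theta)$-blank.*

*Proof.* Let $M=\lfloor1/(B\lambda)\rfloor$ and $\Pi=\Pi_M$. Since $\lambda\ge1/n$, we have $M\le n/8$. Since $\epsilon\ge\delta$, (5.5) gives $(B\lambda)^{-1-a}\ge\delta^{-1/2}$. Hence $M\ge40$ and $1/\lambda\le2BM$.

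Take $u^\dagger=0$, noise level $\eta$, and an outcome as in (5.3). By (5.5),

$$Z:=\eta\|\Pi\zeta\|\ge c\eta M^{1+a}\ge cQ^3\sqrt\epsilon,$$

so that $\|u^k\|\le Z/4$.

At step $j$ we have $u^j-\eta\zeta=G_jD^Tw^j-\eta H_j\zeta$. Also $\|w^j\|\le Q\eta\lambda^{-2-a}$, by (5.4) if $j>i$ and trivially if $j=i$. Since $\ell_jM\le1/B$, (2.3) gives

$$\|\Pi(u^j-\eta\zeta)\|\le CB^{-2-2a}\big(M^{-1}Q\eta(BM)^{2+a}+Z\big)\le CQB^{-a}Z\le Z/4.$$

For $h>j$,

$$u^h-\eta\zeta=H_h(u^{h-1}-\eta\zeta)+G_hD^T(w^h-Du^{h-1}).$$

Here $|w^h-Du^{h-1}|\le2t_h$ by (2.1), and $\|\Pi G_hD^T\|_{2\to2}\le C/M$ by (2.3). Therefore

$$\tfrac34Z\le\|\Pi(u^k-\eta\zeta)\|\le\tfrac14Z+\frac CM\sum_{h>j}t_h .$$

It follows that $j<k$ and

$$t_{i'}\ge c\,k^{-1}\eta(B\lambda)^{-2-a}\ge2Q\,\Theta^{-1}\eta\lambda^{-2-a},$$

where we used $k\le Q$ and that $Q$ is large.

Finally, suppose that $\|Du^\dagger\|_\infty\le\min\{W,t_{i'}/(2Q)\}$ and that the noise level is at most $\eta/\Theta$. On $\mathcal G$ we have $w^i=0$, so (5.4) gives $\|Du^{i'-1}\|_\infty\le t_{i'}$. Hence $w^{i'}=0$. $\square$

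LEMMA 5.3 (a blank step erases a texture). *Let $1\le W\le M\le n/8$ be integers. Let $i$ be $(W,\eta)$-blank with $\eta\in I$, and put $\lambda=\lambda(i)$. If*

$$\lambda M\ge Q\qquad\text{and}\qquad Q^2\eta\lambda^{-2-a}\le W, \tag{5.6}$$

*then $\epsilon\ge c_1W/M^2$.*

*Proof.* Let $\Phi(s)=W^{-1}\sum_{|h|<W}(1-|h|/W)e^{2\pi\mathrm ihs}$. This multiple of the Fejér kernel takes values in $[0,1]$ and has integral $1/W$. Define

$$g(x)=\frac{W}{6\pi M}\,\Phi(x_1)\cos(4\pi Mx_1).$$

The frequencies of $g$ lie in $M<|m|<3M$. Bernstein's inequality in $L^1$ and $L^\infty$ gives $\mathrm{TV}(g)\le1$ and $\|Dg\|_\infty\le W$. Hence $g\in\mathcal B$. The Fourier coefficients of $g$ have absolute sum at most $W/M$, and the sum of their squares is comparable to $W/M^2$. Therefore

$$\|Dg\|^2\ge cW,\qquad \|Lg\|\le CM\sqrt W.$$

By (5.6) we have $\lambda>1/n$, so $\ell_h\ge\lambda$ for all $h\ge i$. For these $h$, (2.3) gives

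$$\|DR_hg\|_\infty\le C(\lambda M)^{-2-2a}W\le CW/Q^2.$$

Take $u^\dagger=g$, noise level $\eta$, and an outcome as in (5.3). Then $w^i=0$, so (5.4) and (5.6) give $\|Du^k\|_\infty\le CW/Q$. Consequently,

$$cW\le\|Dg\|^2=\langle Du^k,Dg\rangle+\langle g-u^k,Lg\rangle\le CW/Q+CM\sqrt{\epsilon W}.$$

Since $Q$ is large, the claim follows. $\square$

We now apply Lemma 5.2 repeatedly. Start with $i_1=1$ and $W_1=\infty$, and put $\eta_r=\delta\Theta^{1-r}$ and $\lambda_r=\lambda(i_r)$. As long as (5.5) holds for $\eta_r$ and $\lambda_r$, let $i_{r+1}$ be the index $i'$ of the lemma, and put $W_{r+1}=t_{i_{r+1}}/(2Q)$.

The thresholds $t_{i_2},t_{i_3},\dots$ are maxima over shrinking sets, so $W_r$ is nonincreasing. Hence each $i_r$ is $(W_r,\eta_r)$-blank. The indices increase strictly, so the construction stops at some $r=N\le k$, where (5.5) fails. All the levels $\eta_r$ lie in $I$, and $\lambda_1\le\dots\le\lambda_N$.

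We pass to logarithms by writing

$$X=\log(1/\ell_0),\qquad \omega=\log\Theta,\qquad \epsilon=\ell_0e^{b},\qquad \lambda_r=\ell_0e^{b_r},\qquad W_r=\ell_0^{-1}e^{-d_r}.$$

Thus $b\ge0$ and $d_1=-\infty$.

LEMMA 5.4. *The following inequalities hold:*

$$2b_r\le b+\max\{b,d_r\}+C_2\omega\qquad(1\le r\le N), \tag{5.7}$$

$$d_{r+1}\le(2+a)b_r+r\omega\qquad(1\le r<N), \tag{5.8}$$

$$X\le b+(2+2a)b_N+2N\omega. \tag{5.9}$$

*Proof.* Inequality (5.8) is the bound $W_{r+1}\ge\eta_{r+1}\lambda_r^{-2-a}$ of Lemma 5.2. Inequality (5.9) follows from the failure of (5.5) at $r=N$.

For (5.7), we first check that every $W_r$ is at least $1$. If $r<N$, then (5.5) gives $W_{r+1}\ge\sqrt\epsilon/\lambda_r$ and $\lambda_r^{1+a}\le\delta/\sqrt\epsilon$. Since $\delta\le\epsilon^{1+a}$ and $\epsilon\le1$, the latter bound implies $\lambda_r\le\sqrt\epsilon$, as needed.

Let $c_2=\min\{c_1/2,1/8\}$, and for the given $r$ put

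$$W=\lfloor\min\{W_r,c_2/\epsilon\}\rfloor,\qquad M=\lfloor(c_2W/\epsilon)^{1/2}\rfloor,\qquad d=X-\log W.$$

By (5.1) and (5.2), $1\le W\le M\le c_2/\epsilon\le n/8$ and $0\le d\le\max\{b,d_r\}+C$. Since $c_1W/M^2\ge2\epsilon$, the conclusion of Lemma 5.3 is false. Hence one of the conditions (5.6) fails for $i_r$ and $\eta_r$.

If the first fails, then $2b_r\le b+d+2\log Q+C$. If the second fails, then $(2+a)b_r\le d+2\log Q$. Either inequality implies (5.7). $\square$

THEOREM 5.5 (optimality of the exponents). *Assume (5.1). Every schedule $\mathcal S$ of length $k$ satisfies*

$$\mathcal R\big(\mathcal S,\ [\delta(\log n)^{-Ck^2},\ \delta]\big)\ \ge\ (\log n)^{-Ck}\,\delta^{\alpha_k}.$$

*In particular, the same bound holds for $\mathcal R(\mathcal S,[0,\delta])$.*

*Proof.* It suffices to prove that $b\ge X/\gamma_k-C\omega$. If $k>n$, this follows from $b\ge0$ and $X\le\log n\le\omega$. If $\epsilon>\ell_0^{2/3}$, it follows from $\gamma_k\ge3$. So assume (5.2).

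By (5.7) and (5.8),

$$b_1\le b+C\omega,\qquad b_{r+1}\le\max\{b,\ \theta b_r+b/2\}+Cr\omega.$$

Compare this with the sequence $\bar b_r\ge b$ of (4.2). Induction gives

$$b_r\le\bar b_r+C\omega\sum_{h=1}^rh\,\theta^{r-h}\le\bar b_r+C\theta^r\omega.$$

Since $N\le k$, (5.9) and (4.2) yield $X\le\gamma_kb+C\theta^k\omega$. Dividing by $\gamma_k\ge3\theta^{k-1}$ completes the proof. $\square$

COROLLARY 5.6 (optimality of the iteration count). *Let $\delta^{-1/(1+a)}\le n\le\delta^{-2}$ and $P\ge1$. If a schedule of length $k$ satisfies*

$$\mathcal R(\mathcal S,[0,\delta])\le(\log(1/\delta))^P\,\delta^{1/(1+a)},$$

*then*

$$k\ge\log_\theta\log(1/\delta)-C_P\log\log\log(1/\delta),$$

*where $C_P$ depends only on $a$, $A$ and $P$.*

*Proof.* We may assume that $k\le\log_\theta\log(1/\delta)$. Theorem 5.5 then gives

$$X/\gamma_k\le(P+Ck)\log\log(1/\delta)\le C_P\big(\log\log(1/\delta)\big)^2.$$

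Now use $\gamma_k\le C\theta^k$ and $X=\log(1/\delta)/(1+a)$. $\square$

**6. Continuation in $\beta$ alone.** Algorithm 2 varies both parameters of (1.2), whereas [18] varies only $\beta$. We say that a schedule has *fixed $\mu$* if $\tau_j/t_j$ does not depend on $j$. Define

$$\bar\gamma=1+\frac{(2+2a)(1+3a+a^2)}a,\qquad \bar\alpha=\frac{1-1/\bar\gamma}{1+a},\qquad \varsigma=\frac{2+a}{2+2a}<1.$$

THEOREM 6.1 (saturation for fixed $\mu$).

(a) *For every $k$ there is a schedule $\mathcal S$ of length $k$, with isotropic shrinkage, fixed $\mu$ and increasing $\beta$, such that*

$$\mathcal R(\mathcal S,[0,\delta])\le(\log(1/\delta))^{Ck}\,\delta^{(1-\varsigma^{k-1})\bar\alpha}.$$

(b) *Under (5.1), every schedule $\mathcal S$ of length $k$ with fixed $\mu$ satisfies*

$$\mathcal R(\mathcal S,[0,\delta])\ge(\log n)^{-Ck^2}\,\delta^{\bar\alpha}.$$

*Proof.* (a) Let $b=X_*/\bar\gamma$ and $\chi=(1+3a+a^2)b$. Define

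$$b_1=b,\qquad (2+2a)b_{j+1}=(2+a)b_j+\chi.$$

By (4.1), the numbers $\mu_2,\mu_3,\dots$ are equal, and we choose $t_1$ so that $\mu_1$ has the same value. The sequence $b_j$ increases to $\chi/a=(X_*-b)/(2+2a)$, with $b_k\ge(1-\varsigma^{k-1})\chi/a$. In particular, $\beta_j=\mu/\tau_j$ increases. Moreover,

$$b_{j+1}-\theta b_j=\frac{\chi-a(2+a)b_j}{2+2a}\le\frac b2 .$$

By (3.2), the risk is at most $(CX_*)^{2k}\ell_*e^b+C(\ell_*e^b)^{1-\varsigma^{k-1}}$. Since $\ell_*e^b=\bar\delta^{\bar\alpha}$, this proves (a).

(b) We use the notation of Section 5.2. It suffices to prove that

$$X\le\bar\gamma b+Ck\omega. \tag{6.1}$$

As in Theorem 5.5, we may assume (5.2). If $b_N\le b+C_2\omega$, then (6.1) follows from (5.9), because $3+2a\le\bar\gamma$.

Otherwise, let $r$ be the first index with $b_r>b+C_2\omega$. By (5.7), $d_r>b$. In particular $r\ge2$, and (5.7) and (5.8) give

$$2b_r\le b+d_r+C_2\omega,\qquad d_r\le(2+a)b+Ck\omega.$$

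Let $r\le h\le N$. The index $i_h$ has the largest threshold among the indices $j\ge i_h$. Since $\mu$ is fixed, it also has the smallest scale. As $\lambda_h>\ell_0\ge1/n$, we get $\lambda_h=\ell_{i_h}$ and $W_h=\lambda_h^{-2-2a}/(2Q\mu)$. Thus the number $\chi=(2+2a)b_h-d_h$ is the same for all these $h$. Taking $h=r$ gives

$$\chi\le(1+a)b+a\,d_r+C\omega\le(1+3a+a^2)b+Ck\omega.$$

Taking $h=N$, and using (5.8) with $b_{N-1}\le b_N$, gives $a\,b_N\le\chi+k\omega$. Substituting these two bounds into (5.9) proves (6.1). $\square$

On the grids of Corollary 5.6, a run of $O(\log\log(1/\delta))$ iterations with fixed $\mu$ therefore misses the minimax rate by a power of $\delta$. In a run of that length, varying $\mu$ is necessary.

**7. Concluding remarks.** For blurs of finite order, one shrinkage and one Fourier solve at each of about $\log_\theta\log(1/\delta)$ parameter values restore bounded images of bounded TV at the minimax rate. No subproblem has to be solved to convergence. Each further iteration divides the gap $1/(1+a)-\alpha_k$ by about $1+a/2$, and under the conditions of Corollary 5.6 no schedule has better exponents.

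The scope of these results is limited in four ways.

- Assumption 1 excludes Gaussian blur and blurs with spectral zeros, including the box and motion kernels tested in [18].
- The schedule lower bounds concern Algorithm 1 with parameters fixed in advance. They do not cover data-dependent stopping, learned filters or wavelet methods.
- Those lower bounds use a range of noise levels. For $k=O(\log\log n)$, a range of ratio $n^{o(1)}$ suffices, but we have not proved them at a single, exactly known level.
- The constants are not optimized, and we make no claim about the best schedule at a particular image size.
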